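# Mutual Support Against a Target That Breaks Contact: Sensor Counts for Capture and an Exact Critical Speed for Border Defense

Claude

*Autonomous unpublished manuscript*

**Abstract.** A blind attacker of speed $v^A$ pursues a target of speed $v^T$ with the help of mobile sensors of speed $v^S$ and sensing radius $R$, where $0<v^S<v^T<v^A$. The target maneuvers arbitrarily, and play continues when contact is lost. All agents have simple motion. The team is centralized and deterministic, and it chooses where its sensors start. We ask how many sensors are needed, at fixed speeds, in an engagement of size $L\gg R$. First, if the target starts at an unknown point within distance $L$ of the attacker in $\mathbb R^n$, $n\ge3$, then $\Theta((L/R)^{n-1})$ sensors are necessary and sufficient for point capture. This is the order needed merely to sight the target once. Second, the same holds in the plane when $\arcsin(v^T/v^A)<2\arcsin(v^S/v^T)$, and it holds up to a factor $\log(L/R)$ at all other speeds. Third, this inequality gives the exact critical target speed of a planar border game, in which the target tries to leave a square through one side and may be engaged only within distance $\sqrt{LR}$ of that side. The sensor count is $\Theta(L/R)$ below the critical speed and $\Theta((L/R)\log(L/R))$ above it. We leave open whether unrestricted planar capture ever requires the logarithm.

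## I. Introduction

Suppose that an interceptor with no seeker of its own is sent after a distant hostile vehicle, and that its only source of information is a fleet of slow drones with short-range sensors. The vehicle outruns every drone, so it can break contact, turn while unseen, and reappear elsewhere. Must the fleet blanket the whole region to guarantee an interception? If not, how small can it be, and how does the answer depend on the three speeds? We treat these questions as games of kind with imperfect information.

### A. Related Work

The sensor-attacker-target game is due to Surve, Bopardikar, Von Moll, Weintraub and Casbeer [1]. They consider one sensor and a target on a fixed heading in the plane, and they count loss of contact as escape. They characterize capture by containment of an Apollonius circle, bound a critical target speed, and leave three dimensions for future work. One sensor can hold contact only briefly, so their attacker must start within $O(R)$ of the target.

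Surveillance games also end when contact is lost. The maximal observation time is known for one observer against a fixed-course target [2] and for two observers against a maneuvering one [3]. In the discrete spy game, unbroken contact with a fast spy on an $m\times m$ grid takes $\Omega(m^{1+\beta})$ guards for some $\beta>0$ [4].

Pursuit aided by a static sensor network is studied in [5]–[7]. From Cao et al. [7] we take the principle that updates may be rarer when the target is farther away. Mobile sensing is combined with capture in [8], [9], and teams with unequal sensing roles appear in [10], [11]. Schmidt [12] contains an invisible evader with probability one by building walls on demand at a bounded rate. Our sensors are also deployed on demand, but they must travel to where they are needed, and this travel is what produces a critical speed. To our knowledge, no earlier work determines how many slow sensors a blind attacker needs against a maneuvering target that can break contact.

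### B. Contributions

We keep the speed ordering and the point capture of [1]. We allow many sensors, arbitrary maneuvers and reacquisition. All results are for fixed speeds and large $L/R$.

1. **Capture at the cost of detection.** Against a target with unknown start, the optimal number of sensors is $\Theta((L/R)^{n-1})$ at all speeds when $n\ge3$, and below an explicit target speed $v^\star$ when $n=2$. At the remaining planar speeds we determine it up to a logarithm. With these numbers, capture can be forced within $\varepsilon L$ of the Apollonius ball for any fixed $\varepsilon>0$ (Theorem 1).
2. **An exact critical speed.** In the planar border game with a thin engagement zone, the optimal number has order $L/R$ below $v^\star$ and order $(L/R)\log(L/R)$ above it (Theorem 2). The lower bound applies to every deterministic team strategy.
3. **Explicit team strategies.** The sensors are held in supply lines and dispatched according to the last sighting. The attacker needs only sighted positions.

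**Organization of this paper:** Section II defines the two games. Section III develops the strategies of the sensors, the attacker and the target. Section IV proves the main theorems, Section V evaluates the critical speed, and Section VI concludes.

## II. Problem Formulation

The players are sensors $S^1,\dots,S^N$, an attacker $A$ and a target $T$ in $\mathbb R^n$, $n\ge2$. Each may follow any Lipschitz path that respects its speed bound. Sensors may share positions.

**Assumption 1 (Agent Speeds).** The speed bounds satisfy $0<v^S<v^T<v^A$.

**Notation:** As in [1], subscripts denote time, $\nu=v^S/v^T$ and $\mu=v^T/v^A$. We choose units with $R=1$ and $v^T=1$. The sensors then have speed $\nu$ and the attacker has speed $a=1/\mu$. Put
$$\phi=\arcsin\mu,\qquad \psi=\arcsin\nu,\qquad \kappa=\cot\phi=\sqrt{a^2-1}.$$
We write $T_t=(x_t,y_t)$ with $x_t\in\mathbb R^{n-1}$ and call $y_t$ the height. The Apollonius ball is $\mathcal A_0=\{P:|P-T_0|\le\mu|P-A_0|\}$. Constants may depend on $n$, the speeds and any stated tolerance, but never on the large parameter $L$.

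**Assumption 2 (Information Pattern).** The target is *sighted* at time $t$ if $|T_t-S^i_t|\le1$ for some $i$. The *record* at time $t$ lists the sighting times up to $t$ and the target's positions at those times. A team strategy fixes the initial sensor positions and assigns a team motion to each target path. Two target paths that coincide on $[0,t]$, or that have the same record at time $t$, receive the same team motion on $[0,t]$.

Let $\hat T_t=(\hat x_t,\hat y_t)$ be the last sighted position and $\tau_t$ the time since that sighting, with $\tau_t=\infty$ before the first one. While the target is unsighted, the team follows a *default motion*, determined by the current record, up to and including the next sighting. We extend this motion arbitrarily past any time by which a sighting is certain.

We study two games.

- **Capture game.** The target starts at an unknown point within distance $L$ of $A_0$ and moves in all of $\mathbb R^n$. The team wins if $A_t=T_t$ for some $t$.
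- **Border game.** Here $n=2$. The target starts at the center of the square $[0,L]^2$ and stays in it. The bottom side is the border, and the attacker starts at its midpoint. The team moves freely, but a capture counts only at height at most $E$, where $E\ge0$ is given. The target wins if it reaches the border without being captured before or on arrival. Otherwise the team wins.

Let $N_{\rm cap}$ and $N_{\rm bor}$ be the least numbers of sensors for which some strategy wins against every target path.

**Definition 1 (Critical Speed).** If $v^A>\sqrt2\,v^S$, let $v^\star$ be the root in $(v^S,v^A)$ of
$$\arcsin\frac{v}{v^A}=2\arcsin\frac{v^S}{v}.\tag{1}$$
Otherwise let $v^\star=v^A$.

The left side of (1) increases in $v$ and the right side decreases. Hence the root is unique, and $v^T<v^\star$ is equivalent to $\phi<2\psi$. We call $n=2$, $\phi<2\psi$ the *subcritical planar case*, and we set
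$$\Phi(L)=\begin{cases}L^{n-1}&\text{if }n\ge3\text{ or in the subcritical planar case},\\ L\log L&\text{otherwise}.\end{cases}$$

## III. Agent Strategies and Their Properties

The team's basic task is to guard one face of a cube. In Section III-A and Lemma 6, the target moves in $Q=[0,L]^n$ from an unknown start, and the face is $F=Q\cap\{y=0\}$. The guarantees hold after a warm-up time $t_0=\varepsilon_0L$, where $\varepsilon_0\in(0,1)$ is any given constant.

### A. Strategy for the Sensors

The strategy has two large design constants $H,K$ and a small one $\delta$. They are fixed in Lemma 4. All decisions are made at integer times.

**Bursts.** In a *burst* of radius $h\ge1$ centered at $P$, a crew of $O(h^{n-1})$ sensors leaves $P$ at speed $\nu$ for time $h/\nu$. Their directions form a $1/h$-net of the unit sphere. A target that is within $h$ of $P$ when the burst ends has met the expanding sphere, so it has been sighted during the burst.

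Cover $Q$ by $O(1)$ balls of radius $\nu\delta L/3$. In each ball let a crew burst, return and repeat, with all crews in step. Also cover $Q\cap\{y\le H\}$ with stationary sensors. This takes $O(L^{n-1})$ sensors and gives
$$\tau_t\le\delta L\ \text{ for }t\ge\delta L,\qquad \tau_t=0\ \text{ whenever }y_t\le H.\tag{2}$$

**Conveyors.** Fix $\nu'<\nu$. A *conveyor* is a curve $X_t(u)$, $0\le u\le2L$, that is $2$-Lipschitz in $u$, is $\nu'$-Lipschitz in $t$, and has a fixed end $X_t(0)$.

**Lemma 1 (Supply).** *For any integer $q\ge1$, a conveyor with $O(qL)$ sensors can provide the following service forever. At each integer time up to $q$ points of the conveyor are named. For each of them, a separate sensor within distance $1$ of it is lent out for time at most $KL$.*

*Proof of Lemma 1.* Let $\beta=(\nu-\nu')/(2q)$. At integer times keep one sensor in each slot $u=\beta,2\beta,\dots$, and keep the spares at $u=0$. Each named parameter has at least $q$ slots within $q\beta$ of it, so every request can be met within distance $2q\beta\le1$.

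During the next time unit the remaining sensors, followed by spares, move up in order and refill the slots. None advances more than $q$ slots, so their speeds are at most $\nu'+2q\beta=\nu$. A lent sensor is back at $u=0$ within time $O(L)$, so $O(qL)$ spares suffice. ∎

We always use the stationary conveyors $u\mapsto(u,j,0)$, for $j\in\mathbb Z^{n-2}\cap[0,L]^{n-2}$. In the plane there is just one of these.

In the subcritical planar case we add two moving conveyors, called *wings*. Choose $\gamma$ with $\phi/2<\gamma<\min\{\psi,\pi/4\}$, and put $\nu'=\sin\gamma$ and $e=(-\sin\gamma,\cos\gamma)$. For integer $k$ let $x^+_k=\hat x_k+\tau_k$, taken as $+\infty$ before the first sighting. Then
$$x_k\le x_k^+\le x_k+2\tau_k,\qquad x^+_k\le x^+_{k-1}+1.\tag{3}$$
The right wing is defined by $d_0=0$ and
$$d_{k+1}(u)=\min\{d_k(u)+1,\ (u-x_k^+)_+\},\qquad X_t(u)=(u,0)+\nu'd_t(u)\,e,\tag{4}$$
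with $d_t$ interpolated linearly in time. Each $d_t$ is $1$-Lipschitz in $u$ and vanishes at $u=0$. By (3), $d_k\le(u-x_k^+)_++1$, so $|d_{k+1}-d_k|\le1$. Thus the wing is a conveyor. The left wing is defined symmetrically, through $x\mapsto L-x$.

The next lemma shows that after a period of good tracking, the wings form a V of angle $\gamma$ with its apex below the target.

**Lemma 2 (Shape of a Wing).** *Let $s$ be an integer and $1\le m\le s$. Suppose that $\tau_k\le b$ for all integers $k\in[s-m,s)$. Then*
$$|d_s(u)-(u-x_s)|\le2b+1\quad\text{whenever }0\le u-x_s\le m.$$

*Proof of Lemma 2.* By (4), $d_s(u)$ is the minimum of $s$ and the numbers $(u-x_k^+)_++s-1-k$ for $0\le k<s$. The term $k=s-1$ is at most $u-x_s+1$. For $k\ge s-m$, (3) gives $x_k^+\le x_s+(s-k)+2b$, so the term is at least $u-x_s-2b-1$. All other terms are at least $m-1$. ∎

**Salvos.** Let $\Gamma_t$ be the union of $F$ and the wings, if present, at time $t$. Put $\rho_t=\hat y_t+\tau_t$, taken as $\infty$ before the first sighting. Then $y_t\le\rho_t\le y_t+2\tau_t$. A *resolution* is a power of two $h\in[1,L]$. It is *active* at time $t$ if
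$$h\le\rho_t\le Kh\ \text{ (subcritical planar case)},\qquad \rho_t\le Kh\ \text{ (all other cases)}.$$
At each time $s\in h\mathbb Z$ at which $h$ is active, the team orders a *salvo*. It consists of one burst of radius $nh$, centered at $P$ and ending at time $t'$, for every $P\in h\mathbb Z^n$ and $t'\in h\mathbb Z$ with
$$|P-\hat T_s|\le3Kh,\qquad t'\le s+Kh,\qquad \operatorname{dist}(P,\Gamma_s)\le\nu(t'-s)-3nh.\tag{5}$$

The crew of a burst is borrowed at an even rate at the times $s,\dots,s+h-1$, next to a point $Y\in\Gamma_s$ nearest to $P$. If $Y$ is on a wing, we name the point of that wing with the same parameter. If $Y\in F$, we may use any stationary conveyor that passes within $(n-1)h$ of $Y$, and there are at least $h^{n-2}$ of these.

Either way, each crew member starts within $nh$ of $Y$ before time $s+h$. By (5) it can reach $P$ by time $t'-nh/\nu$, when the burst begins. If $h$ is inactive at one of the borrowing times, the salvo is cancelled and its sensors are returned.

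**Lemma 3 (Cost and Effect of the Salvos).** *Let $K\ge n$ and $c_0=5n/\nu$.*

1. *The whole strategy can be run with $O(\Phi(L))$ sensors.*
2. *Suppose that $s\in h\mathbb Z$, that $h$ is active throughout $[s,s+h]$, and that $t\le s+Kh$. If $\operatorname{dist}(T_t,\Gamma_s)\le\nu(t-s-c_0h)$, then $\tau_t\le c_0h$.*

*Proof of Lemma 3.* A salvo has $O(1)$ bursts. So at each integer time an active resolution $h$ makes at most $q_0h^{n-2}$ requests, where $q_0$ is a constant integer, and an inactive one makes none.

In the subcritical planar case at most $1+\log_2K$ resolutions are active at once, and Lemma 1 applies with $q=O(1)$. In the other planar cases it applies with $q=O(\log L)$.

For $n\ge3$, take $q=2q_0$ and serve requests in increasing order of $h$. There are fewer than $2q_0h^{n-2}$ requests of resolution at most $h$. Hence one of the $h^{n-2}$ conveyors eligible for a request of resolution $h$ always has room. There are $O(L^{n-2})$ conveyors, which proves part 1.

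For part 2, let $t'$ be the last multiple of $h$ not exceeding $t$, and let $P\in h\mathbb Z^n$ be nearest to $T_{t'}$. Both $T_{t'}$ and $T_t$ are within $nh$ of $P$. Therefore $|P-\hat T_s|\le\tau_s+Kh+nh\le3Kh$, and
$$\operatorname{dist}(P,\Gamma_s)\le\nu(t-s)-4nh\le\nu(t'-s)-3nh.$$
So the salvo contains this burst, which sights the target during $[t'-nh/\nu,\,t']$. ∎

**Lemma 4 (Tracking Guarantees).** *Given $\eta>0$, the constants $H,K,\delta$ can be chosen so that the following hold for all $t\ge t_0$.*

*(a) $\tau_t\le4y_t/\nu$.*

*(b) If $n\ge3$, then $\tau_t\le\eta y_t$.*

*(c) If $n=2$, then any two target paths $T,T'$ with the same record at time $t$ satisfy*
$$|x_t-x'_t|\le\kappa(y_t+y_t').\tag{6}$$

*Proof of Lemma 4.* Put $c_1=4/\nu$, $c_2=1+2c_1$ and $\tau=\tau_t$. Each step argues by contradiction, using a power of two $h\le\tau$ within a fixed factor of $\tau$. In each step, (2) shows that $\tau\le\delta L$ and that $\tau$ exceeds a fixed multiple of $H$. Thus $h$ is a resolution once $H$ is large. The conditions placed on $H,K,\delta$ involve only constants that do not depend on these three.

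*Step 1: proof of (a), for all $t\ge\delta L$.* Suppose that $y_t<\nu\tau/4$. Then $\hat y_t\le2\tau$, so $\tau/4\le\rho\le3\tau$ on $[t-3\tau/4,t]$. Take $h\in(\tau/(8c_0),\tau/(4c_0)]$ and $s\in h\mathbb Z\cap[t-3\tau/4,t-\tau/2]$. If $K\ge24c_0$, then $h$ is active on $[s,s+h]$ and $t\le s+Kh$. Also
$$\operatorname{dist}(T_t,\Gamma_s)\le y_t<\nu\tau/4\le\nu(t-s-c_0h).$$
Lemma 3 gives $\tau\le\tau/4$, a contradiction. Hence
$$\tau_t\le c_1y_t\quad\text{and}\quad y_t\le\rho_t\le c_2y_t\qquad(t\ge\delta L).\tag{7}$$

*Step 2: all cases other than the subcritical planar one.* Suppose that $\tau>\eta y_t$. Put $M=1+1/(\eta\nu)$. Take $h\in(\tau/(4c_0),\tau/(2c_0)]$ and $s\in h\mathbb Z\cap[t-(M+1)\tau,t-M\tau]$. For small $\delta$ we have $s\ge\delta L$. By (7), $\rho\le c_2(1/\eta+M+1)\tau$ on $[s,t]$. So for large $K$, the resolution $h$ is active there and $t\le s+Kh$.

Since $y_t<\tau/\eta\le\nu(t-s-c_0h)$, Lemma 3 gives $\tau\le\tau/2$, a contradiction. This proves (b). In the plane, taking $\eta=\kappa$ proves (6), because $|x_t-x_t'|\le2\tau$.

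*Step 3: the subcritical planar case.* Suppose that (6) fails. Since $|x_t-x_t'|\le2\tau$, we have $\tau>0$ and $H<y_t,y_t'<2\tau/\kappa$. Put
$$M=1+\frac2{\kappa\nu},\qquad \zeta=\frac{\nu-\nu'}{2c_1(c_0+6c_2)},\qquad t^-=t-5M\tau,$$
and take $h\in(\zeta\tau/2,\zeta\tau]$. For small $\delta$ we have $t^-\ge\delta L$.

Let $s$ be the first multiple of $h$ in $[t^-,t]$ with $y_s\ge2h$. By (7), $y_t\ge\tau/c_1$, so $s$ exists and
$$t-s\ge\tau/c_1-3h\ge\tau/(2c_1).\tag{8}$$
On $[s,s+h]$ we have $h\le\rho\le c_2(2/\kappa+5M)\tau$. So for large $K$, the resolution $h$ is active there and $t\le s+Kh$. Activity depends only on the record, and $\tau>c_0h$. Applying Lemma 3 to each path gives
$$\operatorname{dist}(P,\Gamma_s)>\nu(t-s-c_0h)\qquad\text{for }P\in\{T_t,T'_t\}.\tag{9}$$

The left side of (9) is less than $2\tau/\kappa$. Hence $t-s<M\tau$ and $s-t^->4M\tau$. By the minimality of $s$, the height of $T$ is at most $3h$ throughout $[t^-,s]$. By (7), the time since the last sighting is then at most $3c_1h$ throughout this interval. It follows that both paths are within $3c_2h$ of $O=(x_s,0)$ at time $s$. Lemma 2 also gives
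$$|d_s(u)-(u-x_s)|\le3c_2h\qquad\text{for }0\le u-x_s\le4M\tau.\tag{10}$$

Because (6) fails, one of the points $P\in\{T_t,T_t'\}$ lies outside the cone $|x-x_s|\le\kappa y$. By symmetry we may assume that
$$P=O+r(\cos\theta,\sin\theta),\qquad 0\le\theta<\phi<2\gamma,$$
where $r\le t-s+3c_2h\le2M\tau$.

Write $P=(u,0)+\lambda e$. Since $\gamma<\pi/4$, we have $0\le u\le2L$ and $0\le u-x_s\le2r$. Taking the inner product of $P-O$ with $e$ gives $\lambda-\nu'(u-x_s)=r\sin(\theta-\gamma)$. Now $|\sin(\theta-\gamma)|\le\nu'$, so (10) yields
$$|P-X_s(u)|=|\lambda-\nu'd_s(u)|\le\nu'(t-s)+6c_2h.$$
With (9), this gives $(\nu-\nu')(t-s)<(c_0+6c_2)h$. By the choice of $\zeta$, this contradicts (8). ∎

### B. Strategy for the Attacker

We first turn intermittent sightings into a continuous path that the attacker can follow.

**Lemma 5 (Delayed Track).** *Let $\Delta_t\ge0$ be $\eta$-Lipschitz, with $\eta\le1/2$, and known to the team at each sighting time. From $t_0$ on, for as long as $\tau_t\le\Delta_t/2$, the record determines a path $\tilde T$ of speed at most $1/(1-\eta)$ with $\tilde T_{t_0}=\hat T_{t_0}$ and $|\tilde T_t-T_t|\le3\Delta_t$.*

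*Proof of Lemma 5.* Let $f(s)=s+\Delta_s$ and $s_0=t_0-\tau_{t_0}$. For each sighting time $s\ge s_0$ put $\tilde T_{f(s)}=T_s$. Interpolate linearly across the gaps, and hold $\tilde T$ still before $f(s_0)$. The speed bound holds because $f$ has slope at least $1-\eta$.

If $s$ is the last sighting at time $t$, then $\Delta_s\ge\Delta_t-\eta\tau_t\ge\tau_t$, so $t\le f(s)$. Thus $t_0\le f(s_0)$, and consecutive sightings $s<s'$ satisfy $s'\le f(s)$. Each segment of $\tilde T$ is therefore known by the time it begins.

For $t\in[f(s),f(s')]$, where we also allow $s=s'$, the error is at most $t-s\le(s'-s)+\Delta_{s'}\le\frac32\Delta_{s'}$. Since $0\le t-s'\le\Delta_{s'}$, we have $\Delta_{s'}\le2\Delta_t$. The same estimate, with $s=s'=s_0$, covers $t\le f(s_0)$. ∎

**Lemma 6 (Guard Post).** *With $O(\Phi(L))$ sensors, the team can ensure Lemma 4(a) and compute from the record a point $Z_t=(z_t,0)$, $t\ge t_0$, that moves at speed at most $a$ and satisfies*
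$$|Z_t-T_t|\le a\,y_t.\tag{11}$$
*If $n=2$, then $Z_{t_0}$ may be any point of $\{y=0\}$ that satisfies (11) for all target paths consistent with the record.*

In particular, an attacker stationed at $Z$ captures the target as soon as the target touches $F$.

*Proof of Lemma 6.* Condition (11) says that $|z_t-x_t|\le\kappa y_t$. For $n\ge3$, let $\eta=\min\{1/2,1-\mu,\kappa/3\}$. Arrange $\tau_t\le\eta y_t/2$ by Lemma 4(b), apply Lemma 5 with $\Delta_t=\eta y_t$, and project $\tilde T$ onto $\{y=0\}$.

For $n=2$, let $\ell_t=\sup(x'_t-\kappa y'_t)$ and $r_t=\inf(x'_t+\kappa y'_t)$, taken over all paths $T'$ with the current record. By (6), $\ell_t\le r_t$. The functions $x\pm\kappa y$ are $a$-Lipschitz, so for $t'>t$,
$$\ell_{t'}\le\ell_t+a(t'-t),\qquad r_{t'}\ge r_t-a(t'-t).\tag{12}$$
These facts remain true if $\ell_{t_0}$ is raised to any desired starting value in $[\ell_{t_0},r_{t_0}]$. Following the formula for reflection in a moving interval [13], set
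$$z_t=\sup_{t_0\le s\le t}\min\Big\{\ell_s,\ \inf_{s\le s'\le t}r_{s'}\Big\}.$$
Every term is at most $r_t$, and the term $s=t$ equals $\ell_t$. So $\ell_t\le z_t\le r_t$, which gives (11).

When $t$ increases to $t'$, the old terms do not increase, and by (12) they decrease by at most $a(t'-t)$. The new terms are at most $\ell_t+a(t'-t)\le z_t+a(t'-t)$. Hence $z$ is $a$-Lipschitz. ∎

### C. Strategy for the Target

Now let $n=2$ and fix an arbitrary team strategy. For $\theta\in(\psi,\pi/2)$, a *zigzag* is a continuation of a given target path in which $\dot y=\sin\theta$ and, on each successive unit time interval, $\dot x$ is one of $0,\pm\cos\theta$. Descending zigzags are defined likewise. The next lemma adapts the counting of unsearched positions used in graph searching [14].

**Lemma 7 (Growth of Uncertainty).** *Suppose that only a fixed set of $N'$ sensors can sight any zigzag during its first $m$ steps. Then at least $2m+1-CN'$ zigzags have the same record after $m$ steps and have distinct endpoints. Here $C$ depends only on $\theta$ and $\nu$.*

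*Proof of Lemma 7.* We build nonempty families $\mathcal F_k$ of $k$-step zigzags with a common record and distinct endpoints, starting from $|\mathcal F_0|=1$.

The one-step extensions of $\mathcal F_k$ have at least $|\mathcal F_k|+2$ distinct endpoints. Keep one extension for each endpoint. Discard it if its endpoint is within distance $3$ of the position of one of the $N'$ sensors after step $k$. The others are unsighted during the new step, and they form $\mathcal F_{k+1}$. If none remains, let $\mathcal F_{k+1}$ consist of any one extension.

Each family extends the previous one, so the sensor positions used above belong to a single admissible motion. The zigzags gain height on each sensor at rate at least $\sin\theta-\nu>0$. A sensor therefore causes discards in at most $1+6/(\sin\theta-\nu)$ steps, and at most $1+6/\cos\theta$ discards in each. Summing over the steps gives the bound. ∎

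**Lemma 8 (Final Dash).** *In the border game, suppose that two paths with the same record have stayed above height $E$. Suppose that they end at a common height $y$, more than $2\kappa y$ apart, and at least $y/\kappa$ from the vertical sides. Then one of them extends to a winning path.*

*Proof of Lemma 8.* The attacker's abscissa $z$ is the same for both paths, so one of them has $|x-z|>\kappa y$. Say $x-\kappa y>z$. Continue it with velocity $(1,-\kappa)/a$. Then $x-\kappa y$ grows at rate $a$, so $x>z$ up to and including the arrival at the border. The horizontal displacement is $y/\kappa$. ∎

## IV. Main Results

**Theorem 1 (Number of Sensors for Capture).** *Under Assumptions 1 and 2, for all large $L$,*
$$cL^{n-1}\le N_{\rm cap}\le C\,\Phi(L).$$
*In particular, $N_{\rm cap}=\Theta(L^{n-1})$ if $n\ge3$, or if $n=2$ and $v^T<v^\star$. Moreover:*

1. *For each fixed $\varepsilon\in(0,1)$, $O(\Phi(L))$ sensors force capture within $\varepsilon L$ of $\mathcal A_0$, by time $|A_0-T_0|/(a-1)+\varepsilon L$.*
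2. *If $n=2$, the lower bound holds even when $T_0$ is announced in advance and $|A_0-T_0|=L$.*

**Remark 1 (Comparison with Full Information).** Even a fully informed attacker cannot keep the target from an interior point of $\mathcal A_0$. Nor can it catch a target that flees directly away before time $|A_0-T_0|/(a-1)$. Part 1 therefore recovers the full-information guarantees up to $\varepsilon L$. Stationary sensors would need to number $\Omega(L^n)$, since the target could otherwise rest at an uncovered point.

*Proof of Theorem 1.* For the upper bound, the attacker first catches a delayed copy of the target. Two guarded hyperplanes then close in until the true target touches one of them.

*Moving walls.* Choose $a'\in(1,a)$ and $w\in(0,\nu/2)$ with $a'-w>1+w$. In the subcritical planar case, choose them so that the speeds $(\nu-w,\,1+w,\,a'-w)$ are still subcritical. A *wall* is a horizontal hyperplane that the team moves vertically at speed at most $w$.

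In the frame of a wall, fold the target's path onto one side by reflection. Apply Lemma 6 to the folded path with the three speeds above, realizing each sensor by a mirror pair. Use a cube of side $O(L)$ that contains the folded path until time $L/(a-1)+L$.

Thus $O(\Phi(L))$ sensors per wall provide a post $Z$ of true speed at most $a'$. With $c_3=8/\nu$, we have for $t\ge t_0=\varepsilon_0L$
$$\tau_t\le c_3\operatorname{dist}(T_t,\text{wall}),\qquad |Z_t-T_t|\le a\operatorname{dist}(T_t,\text{wall}).\tag{13}$$
Each wall acts on its own sightings only. Pooling the records can only decrease $\tau_t$.

Put $W_0=w\varepsilon L/4$. Choose $u_0\le1/4$ so small that $\Lambda=\log(1/(2u_0))$ satisfies $3a(a+2)/\Lambda\le a-a'$. Let $J$ be a large integer. Place walls at spacing $W_0/J$ across all heights that the target can reach by time $L/(a-1)+L$, with a margin of $L$. This takes $O(1)$ walls.

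The walls rest until a time $t_1$ defined below. Put $W_t=W_0-w(t-t_1)_+$. In both phases below, the target is within $W_t/(2J)$ of some wall. By (13), Lemma 5 applies with $\Delta_t=c_3W_t/J$. For large $J$, the track $\tilde T$ has speed at most $v=1/(1-c_3/J)\le a'$ and
$$|\tilde T_t-T_t|\le u_0W_t.\tag{14}$$

*Approach.* The attacker waits until $t_0$ and then uses parallel pursuit against $\tilde T$. We use a classical fact [15]: parallel pursuit at speed $a$ meets any evader of speed at most $v<a$, initially at distance $d$, within time $d/(a-v)$ and inside their initial Apollonius ball for the ratio $v/a$.

Let $t_1$ be the meeting time. We have $|\tilde T_{t_0}-T_0|\le t_0$, and $v\to1$ as $J\to\infty$. So for small $\varepsilon_0$ and large $J$,
$$t_1\le\frac{|A_0-T_0|}{a-1}+\frac{\varepsilon L}2,\qquad \operatorname{dist}(\tilde T_{t_1},\mathcal A_0)\le\frac{\varepsilon L}2.\tag{15}$$

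*Closing.* Let $y^c$ be the height of the wall nearest to $\tilde T_{t_1}$. From time $t_1$, move the $2J+1$ walls centered on this one so that their heights are $y^c+jW_t/J$, $|j|\le J$. By (14), the target starts between the two outer walls. It first touches one of them at a time $t_2\le t_1+\varepsilon L/4$.

Let $Z^\pm$ be the posts of the outer walls. Let $g^\pm$ be the signed distances of $\tilde T$ from these walls, positive inside, so that $g^++g^-=2W$. Define $\chi(u)=1$ for $u\le u_0$, $\chi(u)=0$ for $u\ge1/2$, and $\chi(u)=\Lambda^{-1}\log(1/(2u))$ in between. On $[t_1,t_2]$ the attacker follows
$$A=\tilde T+\chi(g^+/W)(Z^+-\tilde T)+\chi(g^-/W)(Z^--\tilde T).\tag{16}$$

Both weights vanish at $t_1$, and at most one is nonzero at any time. So $A$ is a convex combination of two points of speed at most $a'$. A weight changes only while $u_0W\le g\le W/2$, and then at rate at most $(a+2)/(\Lambda g)$. At such times (13) and (14) give $|Z-\tilde T|\le3ag$. The speed of (16) is therefore at most $a'+3a(a+2)/\Lambda\le a$.

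If $W_{t_2}>0$, the touched wall has $g\le u_0W$ by (14), so $A=Z=T$ at time $t_2$. If $W_{t_2}=0$, then $Z^\pm=\tilde T=T$ at time $t_2$, and $A=T$ by continuity. Together with (14) and (15), this proves part 1 and the upper bound.

*Lower bound.* Let $\mathbf e$ be the upward unit vector, and consider the paths $P+t\mathbf e$ with $|P-A_0|\le L$. Take the default motion for the empty record. Such a path is sighted only if $P$ is within distance $1$ of one of the curves $S^i_t-t\mathbf e$.

Each curve descends at rate at least $1-\nu$ and has speed at most $2$. So it accounts for a set of starting points of volume $O(L)$. An unsighted path is captured only if $P$ lies on the curve $A_t-t\mathbf e$, which is a null set. Hence if $N<cL^{n-1}$, some path is never sighted and never captured.

*Proof of part 2.* No capture is possible by time $m=\lfloor L/(2a+2)\rfloor$. Fix $\theta\in(\psi,\pi/2)$. If $N<cL$ with $c$ small, Lemma 7 gives $m$ zigzags with a common record at time $m$ and distinct endpoints. Continue each vertically at speed $\sin\theta$.

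Under the default motion, each sensor is within distance $3$ of their common height for time $O(1)$. It therefore comes within distance $3$ of only $O(1)$ of these paths. For small $c$, one path $T$ stays farther than $3$ from every sensor.

The continuations $T_t+p\min\{t-m,1\}$, with $|p|\le1-\sin\theta$, are admissible and are never sighted again. The values of $p$ that lead to capture lie on a locally Lipschitz curve. So almost all of these continuations escape. ∎

We now show that for the border game, $v^\star$ is the exact threshold.

**Theorem 2 (Exact Critical Speed).** *Consider the border game under Assumptions 1 and 2, with $L/(E+1)$ sufficiently large. The constants below depend only on the speeds.*

1. *If $v^T<v^\star$, then $cL\le N_{\rm bor}\le CL$.*
2. *If $v^T>v^\star$, then*
$$cL\log\frac{L}{E+1}\le N_{\rm bor}\le CL\log L.$$
*In particular, $N_{\rm bor}=\Theta(L\log L)$ in this case whenever $E\le\sqrt L$.*

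**Remark 2 (Meaning of the Threshold).** When the target runs along the border, $O(L)$ sensors can maintain a V of angle up to $\psi$ around it. At most times and scales they can maintain nothing steeper. When the target then climbs away, sensors leaving the V gain a second angle $\psi$. The attacker can cover all directions of elevation at least $\phi$. Equation (1) says that these two ranges of directions just meet.

*Proof of Theorem 2.*

*Upper bounds.* Apply Lemma 6. At time $t_0$, every position consistent with the record is within $3t_0$ of the center of the square. For small $\varepsilon_0$, the midpoint of the border is therefore a valid choice of $Z_{t_0}$. The attacker waits there until $t_0$ and then follows $Z$. By (11), it captures the target whenever the target reaches the border.

*Linear lower bound, at all speeds.* Take $\theta\in(\max\{\psi,\pi/3\},\pi/2)$. Use descending zigzags from the center, stopped at the last step above height $E$. They have $m\ge L/4$ steps, end at height at most $E+1$, and stay at least $L/5$ from the vertical sides. If $N<cL$, Lemma 7 gives two with the same record whose endpoints are at least $(L/4)\cos\theta>2\kappa(E+1)$ apart. By Lemma 8, the target wins.

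*Logarithmic lower bound.* Suppose that $2\psi<\phi$, and fix $\theta\in(2\psi,\phi)$. Let $\zeta>0$ be a small constant depending only on the speeds, and put $B=9/(1-\nu)$.

*Step 1: a reference run.* Let the target fly straight to $(L/4,E+1)$ and then run to $(3L/4,E+1)$ at unit speed. Parametrize the run by $t\in[0,L/2]$. Let $D^i_t=S^i_t-T_t$, and define the $1$-Lipschitz function
$$G(x,y)=y\cos\psi-|x|\sin\psi.$$
The abscissa of $D^i$ decreases at rate at least $1-\nu$, so the target passes each sensor at most once. Almost everywhere,
$$\frac{d}{dt}G(D^i_t)=\dot S^i_t\cdot(\mp\sin\psi,\cos\psi)\pm\sin\psi,$$
with the upper signs before the passage and the lower signs after it. Since $|\dot S^i|\le\sin\psi$, the function $G(D^i_t)$ is largest at the passage. For each sensor passed during the run, call this largest value $g_i$.

*Step 2: a poorly guarded scale.* Let $r\le\zeta L$ and $t\in[L/8,3L/8]$. Call sensor $i$ *$r$-high at time $t$* if
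$$|D_t^i|\le3r\quad\text{and}\quad G(D^i_t)\ge\zeta r.$$
Such a sensor is passed within time $3r/(1-\nu)\le L/8$ of $t$. Since $|\dot D^i|\le2$, it satisfies $g_i\in[\zeta r,Br]$. Also, each sensor is $r$-high for a total time of at most $Br$.

Consider the scales $r_j=(2B/\zeta)^j(E+1)/\zeta$, $j\ge0$, that do not exceed $\zeta L$. Their number $k$ is at least $c\log(L/(E+1))$, and the intervals $[\zeta r_j,Br_j]$ are disjoint. So for one scale $r=r_j$, at most $N/k$ sensors are ever $r$-high.

Averaging over time, there is a time $t^*$ at which at most $4BrN/(kL)$ sensors are $r$-high. Suppose that $N\le\zeta kL/(4B)$. Then this number is at most $\zeta r$. We show that the target wins.

*Step 3: the departure.* At time $t^*$ the target abandons the run. Move the origin of space and time to this event. Put
$$\omega=\sin(\theta-\psi)-\nu>0,\qquad t_a=2\zeta r/\omega.$$
The target climbs vertically at speed $\sin\theta$ until $t_a$, and then follows a zigzag of $m=\lfloor r-t_a\rfloor$ steps. Every such path has $|T_t|\le t\le r$ and $G(T_t)\ge t\sin(\theta-\psi)$.

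A sensor that was not $r$-high at the departure cannot sight these zigzags. If it started farther away than $3r$, it stays farther than $r>1$ from the target. Otherwise $G(S^i_t)<\zeta r+\nu t$, so for $t\ge t_a$,
$$|T_t-S_t^i|\ge G(T_t)-G(S_t^i)>\omega t-\zeta r\ge\zeta r\ge1.$$

Lemma 7 now applies with $N'\le\zeta r$. It gives two paths with the same record whose endpoints are at least $2r\cos\theta\,(1-O(\zeta))$ apart. Their common height above the border is
$$y\le E+1+r\sin\theta\le(\sin\theta+\zeta)r.$$
Since $\theta<\phi$, we have $\cos\theta>\kappa\sin\theta$. For small $\zeta$, the endpoints are therefore more than $2\kappa y$ apart. They are also at least $L/4\ge y/\kappa$ from the vertical sides, and both paths have stayed above height $E$. By Lemma 8, the target wins.

Thus every winning team strategy has $N>\zeta kL/(4B)$, which is the claimed bound. ∎

**Remark 3 (Cases Left Open).** At $v^T=v^\star$ the proof gives only $cL\le N_{\rm bor}\le CL\log L$. Above $v^\star$, it shows that $N_{\rm bor}/L\to\infty$ whenever $E=o(L)$. It does not apply to the capture game, because there the target could be engaged during the reference run. For $n=2$ and $v^T\ge v^\star$, we therefore know $N_{\rm cap}$ only up to a factor $\log L$.

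## V. Numerical Evaluation

For $v^A>\sqrt2\,v^S$, taking sines in (1) gives
$$(v^\star)^3=2v^Av^S\sqrt{(v^\star)^2-(v^S)^2},\qquad v^\star>\sqrt2\,v^S.$$
Hence $v^\star\sim\sqrt{2v^Sv^A}$ as $v^S/v^A\to0$. In this limit, doubling the sensor speed raises the critical speed as much as doubling the attacker speed. The table lists values for $v^A=1$ m/s. Its first two rows use the sensor speeds of the examples in [1].

| $v^S$ (m/s) | $v^\star$ (m/s) | $\sqrt{2v^Sv^A}$ (m/s) |
|---|---|---|
| 0.125 | 0.492 | 0.500 |
| 0.300 | 0.741 | 0.775 |
| 0.500 | 0.915 | 1.000 |

For $v^S=0.125$ m/s, a target of speed $0.35$ m/s has $\phi\approx20.5^\circ$ and $2\psi\approx41.8^\circ$, so a linear number of sensors holds the border. At $0.6$ m/s the angles are about $36.9^\circ$ and $24.0^\circ$, so a border with a thin engagement zone requires the logarithmic factor. These comparisons concern growth rates. The constants in our constructions are large and have not been optimized.

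## VI. Conclusion

We studied mutual support at long range against a target that maneuvers and breaks contact. In three or more dimensions, a blind attacker can force capture with the same order of sensors as is needed to sight a target of unknown start, however slow the sensors are. The same holds in the plane when $\arcsin(v^T/v^A)<2\arcsin(v^S/v^T)$. For planar border defense with a thin engagement zone, this inequality is the exact dividing line between order $L/R$ and order $(L/R)\log(L/R)$ sensors.

It remains to settle the border game at the critical speed itself, and to decide whether unrestricted planar capture has a similar transition.
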